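# Efficient semiparametric sensitivity analysis: unmeasured confounding without positivity or a propensity model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nabi et al. (2024) showed that, under a general tilting model for unmeasured confounding, the average causal effect can be estimated at rate $\sqrt n$ with the nonparametric variance. Their theorem fixes the sensitivity parameter and assumes positivity, an additive model for treatment and single-index models for the outcomes. We remove the treatment model and replace positivity by an overlap condition on the scalar index. Under a nondegeneracy assumption, this condition is necessary for $\sqrt n$ estimation. The asymptotic variance of our matching estimator never exceeds theirs, can be smaller by an arbitrary factor, and equals the semiparametric bound when the links are regular. If the additive treatment model also holds, a further adjustment attains the bound for the joint model. Both estimators yield confidence bands that are simultaneous over infinite-dimensional families of tilts.

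**KEYWORDS:** causal inference; efficiency bound; matching; overlap; single-index model.

## 1 INTRODUCTION

Let $Y(1)$ and $Y(0)$ be the potential outcomes of a binary treatment $T$, and let $X$ be baseline covariates. The average causal effect (ACE) is $\Psi=\mathbb E[Y(1)-Y(0)]$. Its usual identification rests on consistency, conditional ignorability and positivity. Nabi et al. (2024) relax ignorability by taking the law of $Y(t)$ in the opposite arm to be a specified tilt of its law in arm $t$.

Their main result, Theorem 2, concerns a cross-fitted one-step estimator at a fixed tilt. It uses three assumptions:

1. *Single-index outcomes*: in each arm, the law of $Y$ depends on $X$ through one linear combination, with at least two Lipschitz derivatives.
2. *Additive treatment model*: the logit of $P(T=1\mid X)$ is additive.
3. *Positivity*: $0<P(T=1\mid X)<1$.

The conclusion is asymptotic normality with variance $\sigma^2_{\rm np}$, the bound for a model that makes neither of the first two assumptions. The estimator therefore loses precision from every covariate that predicts treatment, whether or not it affects the outcome. This matters in studies such as theirs, where smokers and non-smokers differ sharply.

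We strengthen that theorem in four ways.

- The second and third assumptions are dropped. We need only $\mathbb E[1/P(T=t\mid U_t)]<\infty$, where $U_t$ is the index of arm $t$, and a link with a Hölder continuous first derivative (Theorem 2). Treatment may be a deterministic function of $X$.
- This overlap condition cannot be weakened in general (Theorem 3).
- The variance is lowered to the semiparametric bound, both without the additive model (Theorems 1 and 2) and with it (Theorem 4).
- Inference is simultaneous over families of tilts, including all exponential tilts with uniformly bounded and Lipschitz exponent (Theorem 5).

Section 2 reviews earlier work. Section 3 states the model, and Section 4 gives the estimators and results. Section 5 contains an example and Section 6 a discussion. Proofs are in the appendices.

## 2 PRIOR WORK

### 2.1 Tilting models

Exponential tilts were developed for causal sensitivity analysis by Robins et al. (2000) and Franks et al. (2020). The general tilt and its nonparametric influence function are due to Nabi et al. (2024). The closest later work is Chang et al. (2026), who lower the variance by projecting that function under known independence constraints among the covariates. They retain the propensity score.

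Higher-order influence functions weaken nuisance rate conditions while targeting the nonparametric variance (Liu et al., 2017; Zhang et al., 2026). Multiplier bands for sensitivity curves in other models appear in Bonvini and Kennedy (2022) and Zhang and Zhao (2022).

### 2.2 Index models and overlap

Under ignorability, it is known that outcome dimension reduction can weaken overlap and lower the variance (Hansen, 2008; Luo et al., 2017; Ghosh et al., 2021; D'Amour et al., 2021; van der Laan et al., 2023). In mediation analysis, Zhao et al. (2026) give an index-based influence function that is efficient when the index is known. Khan and Tamer (2010) relate poor overlap to the failure of $\sqrt n$ estimation. Hirshberg and Wager (2021) estimate linear functionals efficiently when their Riesz representer is merely square integrable.

Our target is a nonlinear functional of a conditional distribution, and overlap is assumed only along the true index, which is unknown. It may fail along the estimated one. We know of no earlier result that attains the bound in this setting.

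### 2.3 Borrowed tools

The estimator combines kernel matching (Heckman et al., 1998) with bias correction (Abadie and Imbens, 2011). The view of matching weights as density ratio estimates follows Lin et al. (2023), and our bound on them adapts Stone (1977).

The efficient score for the index is that of Ma and Zhu (2013). We estimate it through the variational form of Fisher information (Huber, 1964; Cox, 1985). We also use a locally chosen number of neighbors, as in Kpotufe (2011), and exponential test functions, as in Bierens (1990).

## 3 SENSITIVITY ANALYSIS MODEL AND IDENTIFICATION

### 3.1 Notation

We observe $n$ independent copies of $(X,T,Y)$, with $Y=Y(T)\in[0,1]$, $X=(X_1,V)\in[0,1]^p$, $p\ge2$ and $0<P(T=1)<1$. Write $\pi_t(x)=P(T=t\mid X=x)$, and let $P_n$ be the empirical measure.

Fix an arm $t$ and put $A=1(T=t)$. We suppress $t$ unless both arms appear. Units with $A=1$ are *donors* and the others are *recipients*. Let $F_x$ be the distribution function of $Y$ given $A=1$ and $X=x$.

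For $f$ on $[0,1]$, let $\|f\|_v$ be $\sup|f|$ plus the total variation of $f$. If $K$ is the distribution function of a signed measure, put $\langle f,K\rangle=\int f\,dK$. Writing $f$ as a signed mixture of indicators of half-lines gives
$$|\langle f,K\rangle|\le\|f\|_v\|K\|_\infty. \tag{1}$$
The pairing extends by continuity to uniform limits of such $K$. Constants $C$ may change from line to line.

### 3.2 Model

The sensitivity model of Nabi et al. (2024) is
$$P\{Y(t)\in dy\mid A=0,X=x\}=q\{y,x,h(F_x,x)\}\,dF_x(y). \tag{2}$$
The known functions $q\ge0$ and $h$ depend on a sensitivity parameter $\gamma$. They satisfy $\int q\{y,x,h(G,x)\}\,dG(y)=1$ for every distribution function $G$ on $[0,1]$. Primes on $q$ denote derivatives in its last argument.

**Condition 1 (tilt).** There are a known constant $L$ and an interval containing the range of $h$ such that, for all $x$, all $G,\tilde G$ and all $z$ in that interval,
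$$\|q(\cdot,x,z)\|_v,\ \|q'(\cdot,x,z)\|_v,\ \|q''(\cdot,x,z)\|_\infty\le L,$$
$$|h(G,x)-h(\tilde G,x)|\le L\|G-\tilde G\|_\infty,\qquad |\langle q'\{\cdot,x,h(F_x,x)\},F_x\rangle|\ge 1/L.$$

Compared with the statement of Nabi et al., we ask for bounded variation in $y$, and we bound the last quantity away from zero where they assume it is nonzero. Both requirements hold for the exponential tilt $q=e^{s(y,x)}/h$ when $\|s(\cdot,x)\|_v$ is bounded. They also hold for the tail-preserving tilt in their application, which has the form $q=1-k(y)+k(y)e^{s(y)}h$ with $k$ and $s$ smooth and $k>0$.

**Condition 2 (single index).** For some $\theta$, the index $U=X_1+\theta^\top V$ takes values in a compact interval $\mathcal U$, and $F_X=G_U$, where $G_u$ is a distribution function for each $u\in\mathcal U$. Put $V^\perp=V-\mathbb E[V\mid U,A=1]$.

(a) The derivative $\dot G_u=\partial_uG_u$ exists, $\|\dot G_u\|_\infty\le C$, and $\|\dot G_u-\dot G_{u'}\|_\infty\le C|u-u'|^\kappa$ for some unknown $\kappa\in(0,1]$.

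(b) Given $A=1$, $U$ has a bounded density.

(c) $\mathbb E[A\,1(\dot G_U\ne0)V^\perp V^{\perp\top}]$ is nonsingular.

(d) Some estimator of $\theta$ has error $O_P\{(\log n/n)^{1/2}\}$.

The $\sqrt n$-consistent estimator of Chiang and Huang (2012), used by Nabi et al., satisfies (d) under its own conditions. Proposition 1 supplies one that needs no further smoothness. We assume no density for $Y$, and no smoothness of the density of $U$ or of $\mathbb E[V\mid U,A=1]$.

**Condition 3 (index overlap).** $\mathbb E[1/P(A=1\mid U)]<\infty$.

Let $\mu(du)=P(U\in du,A=1)$ and $\nu(du)=P(U\in du,A=0)$. Condition 3 says that $\omega=d\nu/d\mu$ exists and lies in $L_2(\mu)$. By Jensen's inequality it follows from $\mathbb E[1/\pi_t(X)]<\infty$, and hence from any additive logistic model with bounded components.

### 3.3 Identification

Put $m(G,x)=\int y\,q\{y,x,h(G,x)\}\,dG(y)$ and $m(x)=m(F_x,x)$. Under (2),
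$$\mathbb E[Y(t)]=\psi=\mathbb E[AY+(1-A)m(X)],\qquad \Psi=\psi_1-\psi_0. \tag{3}$$
Where $\pi_t(x)=0$, the function $F_x$ in (2) is the one given by the single-index model. The data determine $G_u$ for $\mu$-almost every $u$, so Condition 3 identifies (3).

## 4 INFERENCE

We begin with the influence function. For a distribution function $G$, evaluate $q$ and $q'$ at $h(G,x)$. Let $\lambda(G,x)$ be $\langle yq',G\rangle/\langle q',G\rangle$ truncated to $[-L^2,L^2]$, or zero if the denominator vanishes. Define the transformed outcome
$$B_{G,x}(y)=\{y-\lambda(G,x)\}\,q\{y,x,h(G,x)\}+\lambda(G,x),$$
and put $B_x=B_{F_x,x}$ and $D(y,x)=B_x(y)-m(x)$. In this notation, the influence function of Nabi et al. is
$$\phi^{\rm np}=AY+(1-A)m(X)-\psi+A\frac{\pi_{1-t}(X)}{\pi_t(X)}D(Y,X),$$
and $\sigma^2_{\rm np}=\mathbb E(\phi^{\rm np}_1-\phi^{\rm np}_0)^2$.

For a bounded function $a(x)$, let
$$\bar a(u)=\omega(u)\,\mathbb E[a(X)\mid U=u,A=0].$$
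Applying this operation to $D(y,\cdot)$ gives $\bar D(y,u)$. Define
$$\phi^\circ=AY+(1-A)m(X)-\psi+A\bar D(Y,U),$$
$$\dot m(X)=\langle B_X,\dot G_U\rangle,\qquad c=\mathbb E[(1-A)\dot m(X)V^\perp].$$

The cost of estimating $\theta$ involves a Fisher information that may be infinite. Let
$$Q_u(f)=2\langle f,\dot G_u\rangle-\operatorname{Var}_{G_u}(f),\qquad \iota_\Lambda(u)=\sup_{\|f\|_v\le\Lambda}Q_u(f),\qquad \iota=\sup_\Lambda\iota_\Lambda .$$
Each $\iota_\Lambda$ is bounded, and it is positive where $\dot G_u\neq0$. The matrices $\mathcal I_\Lambda=\mathbb E[A\iota_\Lambda(U)V^\perp V^{\perp\top}]$ are therefore positive definite and increase with $\Lambda$. Put
$$\mathsf v=\lim_{\Lambda\to\infty}c^\top\mathcal I_\Lambda^{-1}c,\qquad \sigma_*^2=\mathbb E(\phi_1^\circ-\phi_0^\circ)^2+\mathsf v_1+\mathsf v_0 .$$
Optimizing over multiples of $f$ shows that, where $\iota(u)<\infty$,
$$\langle f,\dot G_u\rangle^2\le\iota(u)\operatorname{Var}_{G_u}(f). \tag{4}$$

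We say the *information is finite* if $\int\iota\,d\mu<\infty$. The Riesz theorem then gives a score $\ell_u$ with $\langle f,\dot G_u\rangle=\int f\ell_u\,dG_u$ and $\int\ell_u^2\,dG_u=\iota(u)$. In that case set
$$S=AV^\perp\ell_U(Y),\qquad \mathcal I=\mathbb E[SS^\top],\qquad \phi^*=\phi^\circ+c^\top\mathcal I^{-1}S .$$

We call the link *regular* if, on an open interval containing $\mathcal U$, it satisfies Condition 2(a) and is continuously differentiable in quadratic mean. A regular link has finite information.

**Theorem 1 (Efficient influence function).** *Let Conditions 1–3 hold in both arms.*

*(a) If positivity holds and the $\phi_t^{\rm np}$ are square integrable, then $\sigma_*^2\le\sigma^2_{\rm np}$. With finite information, $\sigma^2_{\rm np}-\sigma_*^2=\sum_t\mathbb E(\phi^{\rm np}_t-\phi_t^*)^2$.*

*(b) If both links are regular, $\phi_1^*-\phi_0^*$ is the efficient influence function of $\Psi$ in the single-index model. No regular estimator has asymptotic variance below $\sigma_*^2$.*

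**Proof.** See Appendix A. □

### 4.1 Modeling and estimation of $P$

Split the sample into two small folds $\mathcal S_1,\mathcal S_2$ of size $\lfloor n/\log n\rfloor$, and two halves $\mathcal S_3,\mathcal S_4$ of the remaining $n_*$ units. Let $n_k=|\mathcal S_k|$, and let $P_*$ be the average over $\mathcal S_3\cup\mathcal S_4$. Put
$$b=n^{-1/2}(\log n)^2,\qquad \tau=8b\log n,\qquad \rho=n^{-1/12}.$$
Any quantity below that is undefined in a given sample is set to zero. None of the four steps depends on the tilt.

*Step 1: initial index.* Compute $\tilde\theta$ from $\mathcal S_1$ as in Condition 2(d). Let $\hat U=X_1+\tilde\theta^\top V$, and let $\tilde U$ be $\hat U$ rounded to the nearest multiple of $b$.

*Step 2: link.* For $k=2,3,4$, let $\hat r_J(u)$ be the distance from $u$ to the $J$th nearest $\hat U_i$ among the donors in $\mathcal S_k$. Choose $J$ to minimize $\hat r_J(u)^2+1/J$. Let $\hat G^k_u$ be the empirical distribution function of those $J$ outcomes.

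*Step 3: slope and score.* For the donors in $\mathcal S_2$ with $|\hat U_i-u|\le\rho$, let $\alpha_i$ be the deviation of $\hat U_i$ from their mean. Put
$$\hat H_u(y)=\frac{\sum_i\alpha_i1(Y_i\le y)}{\max(\sum_i\alpha_i^2,\sqrt n)},\qquad
\hat\ell_u\in\arg\max_{\|f\|_v\le\log n}\big\{2\langle f,\hat H_u\rangle-\operatorname{Var}_{\hat G^2_u}(f)\big\}.$$
The second problem is a finite-dimensional convex program.

*Step 4: index update.* For a donor in $\mathcal S_3\cup\mathcal S_4$, let $\tilde V$ be $V$ minus its mean over the donors there with the same $\tilde U$. With $\hat\ell$ and $\hat H$ evaluated at $\tilde U$, put
$$\hat M=P_*[A\tilde V\tilde V^\top\langle\hat\ell,\hat H\rangle],\qquad
\hat\theta=\tilde\theta+\hat M^{-1}P_*\big[A\tilde V\{\hat\ell(Y)-\langle\hat\ell,\hat H\rangle(\hat U-\tilde U)\}\big].$$

**Proposition 1.** *Suppose Condition 2(a)–(c) holds and $X_1$ has a conditional density given $V$ and $A=1$. Suppose $\theta$ is the only point $\vartheta$ of a known compact set $\Theta$ for which $G_U$ is almost surely a function of $X_1+\vartheta^\top V$ among donors. Then Condition 2(d) holds.*

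**Proof.** See Appendix B. □

### 4.2 Estimation of $\mathbb E[Y(t)]$

Let $j$ be a recipient in one half. Match it to the donors $i$ of the same half with weights
$$w_{ij}=\frac{\exp(-|\hat U_i-\hat U_j|/b)}{\sum_{i'}\exp(-|\hat U_{i'}-\hat U_j|/b)}.$$
With this kernel, an index error of $o(b)$ multiplies every weight by $1+o(1)$. Overlap is therefore needed only along the true index.

Let $\hat G_j$ be the link estimate from the other half at $\tilde U_j$. Put
$$\hat B_j=B_{\hat G_j,X_j},\qquad \hat m_j=m(\hat G_j,X_j),\qquad \hat s_j=\langle\hat B_j,\hat H_{\tilde U_j}\rangle.$$
With $\chi(z)=z1(|z|\le\tau)$ and $\hat c=n_*^{-1}\sum_{i,j}w_{ij}\hat s_j(V_j-V_i)$, the estimator is
$$\hat\psi=P_*[AY]+\frac1{n_*}\sum_{i,j}w_{ij}\big\{\hat B_j(Y_i)-\hat s_j\chi(\hat U_i-\hat U_j)\big\}+\hat c^\top(\hat\theta-\tilde\theta). \tag{5}$$
Set $\hat\Psi=\hat\psi_1-\hat\psi_0$.

To estimate the variance, let $\hat D_i=\sum_jw_{ij}(\hat B_j-\hat m_j)$ and
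$$\hat\phi_i=(1-A_i)\hat m_i+A_i\Big[Y_i+\hat D_i(Y_i)+\hat c^\top\hat M^{-1}\tilde V_i\{\hat\ell_{\tilde U_i}(Y_i)-\langle\hat\ell_{\tilde U_i},\hat G^2_{\tilde U_i}\rangle\}\Big].$$
Let $\hat\varphi$ be $\hat\phi_1-\hat\phi_0$ centered at its $P_*$-mean, and put $\hat\sigma^2=P_*\hat\varphi^2$.

**Theorem 2.** *Let Conditions 1–3 hold in both arms, with $\mathbb E(\phi_1^\circ-\phi_0^\circ)^2>0$. Then*
$$\sqrt n(\hat\Psi-\Psi)/\hat\sigma\rightsquigarrow\mathcal N(0,1),\qquad \hat\sigma^2\le\sigma_*^2+o_P(1).$$
*If the information is finite in both arms, then $\hat\sigma^2\to_P\sigma_*^2$ and*
$$\hat\Psi-\Psi=P_n(\phi_1^*-\phi_0^*)+o_P(n^{-1/2}).$$
*In particular, $\hat\Psi$ is efficient when the links are regular. The corresponding statements hold for each $\hat\psi_t$.*

**Proof.** See Appendix C. □

For the converse, put $D^\circ(y,u)=\mathbb E[D(y,X)\mid U=u,A=0]$ and $\varsigma(u)=\int D^\circ(y,u)^2\,dG_u(y)$.

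**Theorem 3 (Necessity of index overlap).** *Let Conditions 1 and 2(a) hold in an arm, with $\varsigma$ bounded away from zero $\nu$-almost everywhere. Suppose Condition 3 fails. For every $K$ there is a path $P_\epsilon$ through $P$, which changes only that link and preserves its smoothness, such that every estimator $\check\Psi$ satisfies*
$$\liminf_n\ \max_{\epsilon\in\{0,n^{-1/2}\}}P_\epsilon\{\sqrt n|\check\Psi-\Psi_\epsilon|>K\}\ge\tfrac14 .$$

**Proof.** See Appendix A. □

For an exponential tilt free of $x$, the condition on $\varsigma$ says only that $\operatorname{Var}_{G_u}(Y)$ is bounded away from zero.

### 4.3 Using an additive treatment model

Let $\mathcal H$ be the space of functions $a_0+\sum_ka_k(x_k)$ with each $a_k$ absolutely continuous, $a_k(0)=0$, and $\|a\|_{\mathcal H}^2=a_0^2+\sum_k\int(a_k')^2<\infty$.

**Condition 4.** The function $g=\operatorname{logit}\pi_1$ lies in $\mathcal H$. It has an estimator with $\|\hat g\|_{\mathcal H}=O_P(1)$ and $\|\hat g-g\|_{L_4(P)}=o_P(n^{-1/4})$.

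When $X$ has a density bounded above and below on the cube, the $L_2$ rate $n^{-2/5}$ used by Nabi et al. is enough. Given an estimator $\check g$ with that rate, let $\hat g$ minimize $\int(a-\check g)^2dx+n^{-4/5}\|a\|^2_{\mathcal H}$. It has the same rate and a bounded norm. The interpolation inequality $\|a\|_\infty^2\le C\|a\|_2\|a\|_{\mathcal H}$ then gives the $L_4$ rate $n^{-3/10}$.

Put $\Omega=\pi_0\pi_1$ and $\Delta(x)=\sum_t\{\langle y,F_{t,x}\rangle-m_t(x)\}$. Let $r^*$ be the residual of $\Delta$ after projection onto the closure of $\mathcal H$ in $L_2(\Omega\,dP)$.

On each half $\mathcal S_k$, take $\hat g$ and the link estimates from the other half, and form the plug-in versions $\hat\pi_1$, $\hat\Omega$ and $\hat\Delta$. With $P_k$ the average over $\mathcal S_k$, let
$$\hat a=\arg\min_{a\in\mathcal H}\big\{P_k[\hat\Omega(\hat\Delta-a)^2]+n^{-1}\|a\|^2_{\mathcal H}\big\},\qquad \hat r=\hat\Delta-\hat a.$$
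Define $\hat\Psi^{\rm add}=\hat\Psi-P_*[(T-\hat\pi_1)\hat r]$.

**Theorem 4.** *Under Conditions 1–4 with finite information, $\hat\Psi^{\rm add}$ is asymptotically linear with influence function $\phi_1^*-\phi_0^*-(T-\pi_1)r^*$. Its asymptotic variance is $\sigma_*^2-\mathbb E[\Omega r^{*2}]$, which is consistently estimated by $P_*\{\hat\varphi-(T-\hat\pi_1)\hat r\}^2$. For regular links, this is the efficiency bound in the joint single-index and additive model.*

**Proof.** See Appendix D. □

**Remark 1.** Under ignorability $\Delta=0$, and the treatment model brings no gain, in agreement with Hahn (1998). Under confounding it brings a strict gain whenever $\Delta$ lies outside the closure of the additive functions.

### 4.4 Simultaneous inference

Let $\Gamma_t$ index a family of tilts that satisfy Condition 1 with a common $L$. Give it the semimetric
$$d(\gamma,\gamma')=\sup_{G,x,y}|B^\gamma_{G,x}(y)-B^{\gamma'}_{G,x}(y)|.$$
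We assume that its covering numbers satisfy
$$\int_0^1\sqrt{\log N(\epsilon,\Gamma_t,d)}\,d\epsilon<\infty. \tag{6}$$

This holds for the tail-preserving tilt when all its parameters range over a compact set of admissible values. It also holds for all exponential tilts $e^{s(y)}$ with $s$ bounded and Lipschitz by a fixed constant. In that case $d\le C\|s-s'\|_\infty$, so $\log N\le C/\epsilon$.

Draw independent standard normal variables $e_i$. Let $\hat z$ be the $(1-\alpha)$-quantile, given the data, of $\sup_\gamma|\sqrt{n_*}P_*[e\hat\varphi_\gamma]|$.

**Theorem 5.** *Assume Conditions 1–3, finite information and (6) in both arms. Then $\sqrt n(\hat\Psi_\gamma-\Psi_\gamma)$ converges in $\ell^\infty(\Gamma_1\times\Gamma_0)$ to the centered Gaussian process with the covariance of $\phi_1^*-\phi_0^*$. If the limit is not identically zero,*
$$P\{|\hat\Psi_\gamma-\Psi_\gamma|\le\hat z/\sqrt n\ \text{ for all }\gamma\}\to1-\alpha .$$
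*Under Condition 4, the same holds for $\hat\Psi^{\rm add}$ with the influence function and its estimate from Theorem 4.*

**Proof.** See Appendix D. □

The tilt may thus be chosen within the family after the data have been seen.

## 5 AN EXAMPLE

Let $X_1$ and $V$ be independent and uniform on $[0,1]$, with $\operatorname{logit}\pi_1=\beta(V-\frac12)$. In both arms, let $Y$ be Bernoulli with mean $(1+X_1)/3$, and use the tilt $e^{\gamma y}$. The models of Nabi et al. hold for every finite $\beta$.

Here $U=X_1$, $\omega=1$ and $\bar D=D$. By (8) below,
$$\sigma^2_{\rm np}\ge\mathbb E[\pi_1(\pi_0/\pi_1-1)^2]\;\mathbb E[D^2],$$
which is of order $e^{\beta/2}/\beta$ as $\beta\to\infty$.

In contrast, $\phi^\circ$ and $c$ are bounded, and $\iota\ge4/9$. The density of $V$ in each arm is at most 2, so its variance is at least $1/48$. Hence $\sigma_*^2$ is bounded in $\beta$, and $\sigma^2_{\rm np}/\sigma^2_*\to\infty$. In the limiting design $T=1(V>\frac12)$, positivity fails at every $x$ and Theorem 2 still applies.

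## 6 DISCUSSION

Once single-index outcome models are adopted, the treatment model is no longer needed for valid inference, although it can improve precision. Apart from degenerate cases, overlap along the index decides whether $\sqrt n$ inference is possible.

These gains depend on the single-index models. Nabi et al. rely on them too, but at $\gamma=0$ their estimator is doubly robust and we make no such claim for ours. Our limits are for fixed $P$ and fixed $p$. The variance lower bounds are proved for regular links only. The tuning sequences were chosen to keep the proofs short, and we have not studied finite-sample performance.

## APPENDIX A: INFLUENCE FUNCTIONS AND LOWER BOUNDS

**Lemma 1.** *For all $x$ and $G$, with $F=F_x$,*
$$\|B_{G,x}\|_v\le C,\qquad\|B_{G,x}-B_x\|_v\le C\|G-F\|_\infty,$$
$$|\langle B_{G,x},F\rangle-m(x)|+|\langle B_x,G\rangle-m(G,x)|\le C\|G-F\|_\infty^2 .$$

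*Proof.* Suppress $x$. By (1) and Condition 1, the numerator and denominator of $\lambda(G)$ are Lipschitz in $G$. The denominator is at least $1/L$ in modulus at $F$, and $\lambda$ is bounded. Hence $|\lambda(G)-\lambda(F)|\le C\|G-F\|_\infty$. The first two claims follow, since $\|q(\cdot,z)-q(\cdot,z')\|_v\le L|z-z'|$.

For any $G_1,G_2$, the normalization of $q$ and Taylor's theorem give
$$\begin{aligned}\langle B_{G_1},G_2\rangle-m(G_2)&=\int\{y-\lambda(G_1)\}[q\{y,h(G_1)\}-q\{y,h(G_2)\}]\,dG_2\\
&=\{h(G_1)-h(G_2)\}\int\{y-\lambda(G_1)\}q'\{y,h(G_2)\}\,dG_2+O(\|G_1-G_2\|_\infty^2).\end{aligned}$$
The last integral vanishes when $G_1=G_2=F$. It is therefore $O(\|G_1-G_2\|_\infty)$ when either one equals $F$. □

**Proof of Theorem 1(a).** Among donors, $Y$ is independent of $X$ given $U$. With finite information this gives
$$\mathbb E[S\mid X,T]=0,\qquad\mathbb E[S\mid Y,U,A]=0, \tag{7}$$
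and monotone convergence gives $\mathsf v=c^\top\mathcal I^{-1}c$. Thus $\sigma_*^2=\mathbb E(\phi_1^*-\phi_0^*)^2$.

In general, write $\phi^{\rm np}-\phi^\circ=AR(Y,X)$, where $R=(\pi_{1-t}/\pi_t)D-\bar D$. The variable $AR$ also has both properties in (7). It is therefore orthogonal to $\phi^\circ_0$ and $\phi^\circ_1$, and
$$\sigma^2_{\rm np}=\mathbb E(\phi_1^\circ-\phi_0^\circ)^2+\textstyle\sum_t\mathbb E[A_tR_t^2]. \tag{8}$$
Since $V^\perp$ is centered given $U$ among donors, $c=\mathbb E[AV^\perp\langle R(\cdot,X),\dot G_U\rangle]$.

The vectors $z_\Lambda=\mathcal I_\Lambda^{-1}c$ are bounded for $\Lambda\ge1$. Let $z$ be a limit point as $\Lambda\to\infty$, so that $c^\top z=\mathsf v$. For $\Lambda_0\le\Lambda$ we have $z_\Lambda^\top\mathcal I_{\Lambda_0}z_\Lambda\le c^\top z_\Lambda$. Letting $\Lambda$ and then $\Lambda_0$ tend to infinity gives $\mathbb E[A\iota(U)(z^\top V^\perp)^2]\le\mathsf v$. In particular, $Az^\top V^\perp=0$ almost surely where $\iota(U)=\infty$.

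By (4) and Cauchy–Schwarz,
$$\mathsf v=c^\top z\le\mathsf v^{1/2}(\mathbb E[AR^2])^{1/2}.$$
With (8), this proves the inequality. With finite information $\mathbb E[ARS]=c$, so $\mathbb E[AR^2]-\mathsf v=\mathbb E(AR-c^\top\mathcal I^{-1}S)^2$. □

**Proof of Theorem 1(b).** Let $\mathcal A$ consist of the functions $a(y,u)=a_0(y,u)-\langle a_0(\cdot,u),G_u\rangle$ with $a_0$ a polynomial. For any finite measure on $\mathcal U$, $\mathcal A$ is dense among the square integrable functions that are centered under each $G_u$.

Consider paths that multiply the law of $(X,T)$ by $1+\epsilon k$, with $k$ bounded and centered. In each arm, they replace $\theta$ by $\theta+\epsilon z$ and $dG_u$ by $\{1+\epsilon a(\cdot,u)\}dG_u$, with $a\in\mathcal A$. These paths stay in the single-index model. For regular links they are differentiable in quadratic mean, with score
$$s=k+\textstyle\sum_tA_t\{a_t(Y,U_t)+z_t^\top V\ell_{t,U_t}(Y)\}.$$
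By (3) and Lemma 1, the derivative of $\psi$ along the path is
$$\mathbb E[\phi^\circ k]+\mathbb E[AY(a+z^\top V\ell)]+\iint D^\circ a\,dG_u\,d\nu+\mathbb E[(1-A)\dot m\,z^\top V]. \tag{9}$$

The third term equals $\mathbb E[A\bar Da]$. Moreover,
$$\mathbb E[A\bar D\ell\,z^\top V]=\mathbb E[(1-A)\dot m\,z^\top(V-V^\perp)],\qquad \mathbb E[c^\top\mathcal I^{-1}Ss]=c^\top z.$$
These two quantities add up to the fourth term. The other arm's outcome scores are orthogonal to $\phi^*$. Thus (9) equals $\mathbb E[\phi^*s]$.

Finally, with $z=\mathcal I^{-1}c$,
$$\phi^*=\mathbb E[\phi^\circ\mid X,T]+A\{Y-\langle y,G_U\rangle+\bar D-z^\top(V-V^\perp)\ell\}+Az^\top V\ell .$$
The term in braces is a centered function of $(Y,U)$, so $\phi^*$ lies in the closure of the scores. The convolution theorem gives the bound, and any estimator with this influence function is regular and efficient (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23). □

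**Proof of Theorem 3.** Take $k=0$ and $z=0$, for which (9) needs no regularity. Suppose the derivative were bounded on $\{a\in\mathcal A:\mathbb E[Aa^2]\le\frac12\}$. By scaling,
$$\Big|\iint D^\circ a\,dG_u\,d\nu\Big|\le C(\mathbb E[Aa^2])^{1/2}\quad\text{for all }a\in\mathcal A.$$
By density for the measure $\mu+\nu$, this extends to $a=f(u)D^\circ(y,u)/\varsigma(u)$ for bounded $f$, where $a=0$ off the set on which the lower bound on $\varsigma$ holds. We obtain $|\int f\,d\nu|\le C\|f\|_{L_2(\mu)}$, which implies Condition 3. This is a contradiction.

Hence some $a$ has $\mathbb E[Aa^2]\le\frac12$ and derivative above $2K$. For $\epsilon=n^{-1/2}$ and large $n$, the two targets differ by more than $2K/\sqrt n$. The $\chi^2$ divergence between the two samples is at most $e^{1/2}-1<1$, so their total variation distance is at most $\frac12$. The two error probabilities therefore sum to at least $\frac12$. □

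## APPENDIX B: THE PRELIMINARY ESTIMATORS

Extend $G_u$ linearly outside $\mathcal U$. The extension need not be a distribution function, but it satisfies
$$\|G_{u'}-G_u-(u'-u)\dot G_u\|_\infty\le C|u'-u|^{1+\kappa}. \tag{10}$$

**Proof of Proposition 1.** Let $\Theta_n\subset\Theta$ be an $n^{-1/2}$-net of polynomial size. Put $U^\vartheta=X_1+\vartheta^\top V$. Let $\Pi_\vartheta$ average over the donors whose $U^\vartheta$ falls in the same cell of a grid of width $n^{-1/2}$. Define
$$C_n(\vartheta;a,f)=P_n[Aa(f-\Pi_\vartheta f)],$$
which is symmetric in $a$ and $f$. Let $\tilde\theta$ minimize $\sup|C_n(\vartheta;e^{s^\top X},e^{rY})|$ over $\Theta_n$, the supremum being over $(s,r)\in[0,1]^{p+1}$.

Put $g_r(u)=\langle e^{ry},G_u\rangle$. Replacing $e^{rY}$ by $g_r(U)$ changes $C_n$ by $O_P\{(\log n/n)^{1/2}\}$ uniformly. This follows from Hoeffding's inequality given all $(X_i,T_i)$, with a union bound over $\Theta_n$ and a $1/n$-grid of $(s,r)$. At the net point nearest $\theta$, $g_r(U)$ varies by $O(n^{-1/2})$ within cells. Therefore
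$$\sup_{s,r}|C_n(\tilde\theta;e^{s^\top X},g_r(U))|=O_P\{(\log n/n)^{1/2}\}. \tag{11}$$

For bounded $f(X)$, let $p^f_\vartheta$ be the density of the measure $\mathbb E[Af;U^\vartheta\in du]$. Continuity of translation in $L_1$ makes $\vartheta\mapsto p^f_\vartheta$ continuous, so its range is compact. Its cell averages thus converge to it in $L_1$, uniformly in $\vartheta$. The empirical histogram differs from those averages by $O(n^{-1/4})$ in expected $L_1$ norm. The bounded differences inequality makes this difference $o_P(1)$ uniformly on $\Theta_n$.

Now $P_n[Aa\Pi_\vartheta f]=\int\hat p^a\hat p^f/\hat p^1$ in terms of these histograms. The map $(x,y,z)\mapsto xy/z$ is Lipschitz on $\{|x|,|y|\le Cz\}$. Hence, for fixed bounded $a(X)$ and $f(X)$, $C_n$ converges in probability, uniformly on $\Theta_n$, to the continuous function
$$C(\vartheta;a,f)=\mathbb E[Aa\{f-\mathbb E(f\mid U^\vartheta,A=1)\}].$$
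For $\vartheta\neq\theta$, uniqueness of Laplace transforms gives some $(s,r)$ with $C(\vartheta;e^{s^\top X},g_r(U))\ne0$. Compactness and (11) then yield $\tilde\theta\to_P\theta$.

By (10),
$$C_n(\tilde\theta;e^{s^\top X},g_r(U))=\{\mathbb E[Ae^{s^\top X}\dot g_r(U)V^\perp]+o_P(1)\}^\top(\theta-\tilde\theta)+O(n^{-1/2}).$$
If $z$ is orthogonal to all these expectations, then $A\dot g_r(U)z^\top V^\perp=0$ almost surely for every rational $r\in[0,1]$. Since $\dot g_r(u)=-r\int_0^1e^{ry}\dot G_u(y)\,dy$ and $\dot G_u$ is right-continuous, $A1(\dot G_U\ne0)z^\top V^\perp=0$. Condition 2(c) forces $z=0$. Finitely many of the expectations therefore span $\mathbb R^{p-1}$, and (11) gives the rate. □

From now on, put $\delta=\theta-\tilde\theta$ and $\eta=\sup_{v\in[0,1]^{p-1}}|\delta^\top v|$. Then $U=\hat U+\delta^\top V$ and $\eta=O_P(n^{-1/2}\log n)=o_P(b)$. We work on the event $\eta\le b$, where $|\tilde U-U|\le2b$.

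Let $\mathbb E_0$ denote expectation over a new observation with all estimated functions held fixed. *Polynomially small* means $O_P(n^{-\epsilon})$ for some $\epsilon>0$. For independent $Y_i$ and constants $\alpha_i$, symmetrization and Doob's inequality give
$$\mathbb E\sup_y\Big|\sum_i\alpha_i\{1(Y_i\le y)-P(Y_i\le y)\}\Big|^2\le16\sum_i\alpha_i^2. \tag{12}$$

**Lemma 2.** *Let $r_J(u)$ be the distance from $u$ to the $J$th nearest true index among the donors in $\mathcal S_k$. For $k=2,3,4$,*
$$\mathbb E_0r_1(U)+\mathbb E_0\|\hat G^k_{\tilde U}-G_U\|_\infty^2=o_P(n_k^{-1/2}).$$
*Moreover, $\mathbb E_0\|\hat H_{\tilde U}-\dot G_U\|_\infty^2$ is polynomially small.*

*Proof.* Condition on $\mathcal S_1$ and on the number $N\asymp n_k$ of donors. For an independent donor index $U$ and $s\le C$,
$$P(\text{fewer than $J$ of the $U_i$ lie within $s$ of $U$})\le CJ/(Ns). \tag{13}$$
To see this, cut $\mathcal U$ into at most $C/s$ cells of length at most $s$. A cell of probability $z$ contributes at most $zP\{\mathrm{Bin}(N,z)<J\}\le J/(N+1)$.

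Let $\zeta(u)=r_1(u)+\min_J\{r_J(u)^2+1/J\}$, which is bounded. Apply (13) with the pairs $(1,s)$ and $(\lceil1/s\rceil,\sqrt s)$ to get $P\{\zeta(U)>3s\}\le C/(Ns^{3/2})$. Integration gives
$$\mathbb E\int\zeta\,d\mu\le CN^{-2/3},\qquad\mathbb E\int\zeta^2d\mu\le C/N .$$
For every $K$, Cauchy–Schwarz now gives
$$\mathbb E\int\zeta\,d\nu\le CKN^{-2/3}+CN^{-1/2}\|\omega1(\omega>K)\|_{L_2(\mu)}.$$
By Condition 3, $\int\zeta\,d(\mu+\nu)=o_P(N^{-1/2})$.

Let $|u'-u|\le2b$, so that $\hat r_J(u')\le r_J(u)+3b$. Given the covariates and treatments, (12) and the Lipschitz continuity of $G$ bound the mean of $\|\hat G^k_{u'}-G_u\|^2_\infty$ by $C\{\zeta(u)+b^2\}$. This proves the first claim.

For the slope at $u'$, let $\Sigma_\alpha=\sum\alpha_i^2$. The conditional mean of the numerator is $\sum\alpha_iG_{U_i}$. It differs from $\sum\alpha_iG_{\hat U_i}$ by at most $Cb(n\Sigma_\alpha)^{1/2}$. The latter sum is $\Sigma_\alpha$ times a weighted average of difference quotients, so it equals $\Sigma_\alpha\{\dot G_u+O(\rho^\kappa)\}$. With (12), the conditional mean of $\|\hat H_{u'}-\dot G_u\|^2_\infty$ is at most
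$$C\{\rho^{2\kappa}+n^{-1/2}(\log n)^4+1(\Sigma_\alpha<\sqrt n)\}.$$

Suppose $\Sigma_\alpha<\sqrt n$. At most $n^{5/6}$ points of the window then have $|\alpha_i|>n^{-1/6}$. The rest have $U_i$ in an interval of length $3n^{-1/6}$. By Condition 2(b) and (12), with probability tending to one no such interval holds more than $Cn^{5/6}$ donors. So at most $Cn^{5/6}$ donors lie within $\rho/2$ of $u$.

By (13), the set of such $u$ has expected $\mu$-measure $O(n^{-1/12}\log n)$. Its $\nu$-measure is polynomially small by Cauchy–Schwarz. □

**Lemma 3.** *There is a function $\xi_n$ of one observation, determined by $\mathcal S_1\cup\mathcal S_2$ and vanishing for recipients, such that $\hat\theta-\theta=P_*\xi_n+o_P(n^{-1/2})$. It satisfies:*

*(a) $\mathbb E_0[\xi_n\mid X,T]=0$ and $\sup|\xi_n|=O_P(\log n)$;*

*(b) $\mathbb E_0[\xi_n\xi_n^\top]\preceq\mathcal I_\Lambda^{-1}+o_P(1)$ for each fixed $\Lambda$;*

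*(c) $\mathbb E_0[\xi_nf(Y,U)]\to_P0$ whenever $\mathbb E[Af^2]<\infty$;*

*(d) with finite information, $\mathbb E_0|\xi_n-\mathcal I^{-1}S|^2\to_P0$.*

*Proof.* Put $V^\circ=V-\mathbb E_0[V\mid\tilde U,A=1]$ and $\varepsilon=\hat\ell(Y)-\langle\hat\ell,G_U\rangle$. Define
$$M=\mathbb E_0[AV^\circ V^{\circ\top}\langle\hat\ell,\dot G_U\rangle],\qquad\Sigma=\mathbb E_0[AV^\circ V^{\circ\top}\varepsilon^2],\qquad\xi_n=M^{-1}AV^\circ\varepsilon .$$

*Centering.* We first show that $\mathbb E_0[A|V^\circ-V^\perp|^2]\to_P0$. Among donors, $U$ and $\hat U$ round differently with probability at most $C\eta/b$. Since $V^\perp$ is bounded and centered given $U$, its conditional mean given $\tilde U$ has $L_1$ norm at most $C\eta/b$.

Next, $V-V^\perp$ is a bounded function of $U$. Conditioning such a function on $\tilde U$ changes it by $o(1)$ in $L_2(\mu)$. This is clear for continuous functions and follows in general by approximation. The claim follows.

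*Information.* By (1), for $\|f\|_v\le\log n$, the criterion in Step 3 differs from $Q_U(f)$ by at most
$$C(\log n)^2\big(\|\hat G^2_{\tilde U}-G_U\|_\infty+\|\hat H_{\tilde U}-\dot G_U\|_\infty\big).$$
Lemma 2 therefore gives
$$\mathbb E_0[A\{\iota_{\log n}(U)-Q_U(\hat\ell)\}]\to_P0, \tag{14}$$
where the integrand is nonnegative. Hence
$$2M-\Sigma=\mathbb E_0[AV^\circ V^{\circ\top}Q_U(\hat\ell)]\succeq\mathcal I_\Lambda-o_P(1).$$
Thus $M^{-1}=O_P(1)$, which gives (a). For any vector $a$, with $z=M^{-1}a$,
$$a^\top(2M-\Sigma)^{-1}a\ge2a^\top z-z^\top(2M-\Sigma)z=z^\top\Sigma z .$$
This gives (b).

*Expansion.* By (10) and $U-\tilde U=\hat U-\tilde U+\delta^\top V$,
$$\hat\ell(Y)-\langle\hat\ell,\hat H\rangle(\hat U-\tilde U)=\varepsilon+\langle\hat\ell,G_{\tilde U}\rangle+\langle\hat\ell,\hat H\rangle V^\top\delta+O\{b\log n\,(b^\kappa+\|\hat H-\dot G_U\|_\infty)\}.$$
Multiply by $A\tilde V$ and average. Because $\tilde V$ sums to zero within each value of $\tilde U$, the difference $\hat M(\hat\theta-\theta)-P_*[A\tilde V\varepsilon]$ is $n^{-1/2}$ times a polynomially small quantity.

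There are $O(1/b)$ values of $\tilde U$, so $P_*[A|\tilde V-V^\circ|^2]=O_P\{1/(nb)\}$. Conditional Chebyshev bounds and Lemma 2 then show that $\sqrt nP_*[A(\tilde V-V^\circ)\varepsilon]$ and $\hat M-M$ are polynomially small. Since $\sqrt nP_*[AV^\circ\varepsilon]=O_P(\log n)$, the expansion follows.

*Part (c).* By (b), it suffices to treat polynomials $f$. For these, $\operatorname{Cov}_{G_U}\{\hat\ell,f(\cdot,U)\}$ varies by $O(b\log n)$ within a value of $\tilde U$. Since $V^\circ$ is centered given $\tilde U$, the expectation is $O_P(b\log n)$.

*Part (d).* We have $\operatorname{Var}_{G_u}(f-\ell_u)=\iota(u)-Q_u(f)$. By (14) and monotone convergence, $A\varepsilon\to A\ell_U(Y)$ in $L_2$, in probability. As $V^\circ\to V^\perp$ boundedly, $AV^\circ\varepsilon\to S$ in the same sense. Finally, $M=\mathbb E_0[AV^\circ V^{\circ\top}\varepsilon\,\ell_U(Y)]\to_P\mathcal I$. □

## APPENDIX C: MATCHING WEIGHTS AND PROOF OF THEOREM 2

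Fix one half. Define the weights based on the true index by
$$w_i(u)=\frac{e^{-|U_i-u|/b}}{\sum_{i'}e^{-|U_{i'}-u|/b}},\qquad W_i[a]=\sum_jw_i(U_j)a(X_j).$$
Then
$$e^{-4\eta/b}\le w_{ij}/w_i(U_j)\le e^{4\eta/b}. \tag{15}$$
Write $\|\cdot\|_N$ for the root mean square over the $N$ donors of the half.

**Lemma 4.** *(a) For bounded $a$, $\|W[a]-\bar a(U)\|_N\to_P0$.*

*(b) If $0\le a_n\le C$ is independent of the half and $\mathbb E_0[(1-A)a_n]\to_P0$, then $\|W[a_n]\|_N\to_P0$.*

*Proof. Step 1: a deterministic bound.* Take any finite set of points $z_k$ on the line. For $k\ne i$, let $\bar w_{ik}$ be the largest weight that a query at $z_k$ gives to $z_i$ when $z_k$ and at most two further points, other than $z_i$, are deleted. We claim
$$\textstyle\sum_{k\ne i}\bar w_{ik}\le C. \tag{16}$$
Rescale so that $b=1$ and $z_i=0$. By symmetry, consider the other points in $[0,\infty)$.

If a cell $[l,l+1)$ holds $N_l\ge4$ of them, each has $\bar w_{ik}\le e^{1-l}/(N_l-3)$. The cell thus contributes at most $4e^{1-l}$.

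List the points in the remaining cells as $s_1\le s_2\le\cdots$, so that $s_r\ge r/3-1$. For $r\ge4$, one of $s_{r-1},s_{r-2},s_{r-3}$ survives the deletion. The weight given by $s_r$ is therefore at most $e^{-s_{r-3}}\le e^{2-r/3}$. Summing proves (16).

*Step 2: moments.* Condition on the treatment labels. Let $f$ be the donor density of $U$, and put $\varpi_i=\int w_if$. We claim that, for every $u$,
$$\mathbb E\sum_iw_i(u)\varpi_i\le C/N,\qquad\mathbb E\sum_i\varpi_i^3\le C/N^2. \tag{17}$$

Add one independent donor. Let $w^+$ denote the weights on all $N+1$ points, and $w^{-k}$ those with point $k$ deleted. By exchangeability, the first expectation equals
$$(N+1)^{-1}\mathbb E\sum_k\sum_{i\ne k}w_i^{-k}(u)\,w_i^{-k}(U_k).$$
We have $w_i^{-k}(u)\le2w_i^+(u)$ unless $w_k^+(u)>\frac12$. That happens for at most one $k$, which contributes at most 1. The other terms sum to at most $2C$ by (16).

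For the second bound, add three donors. Exchangeability bounds the expectation by $N^{-3}\mathbb E\sum_i(\sum_k\bar w_{ik})^3\le C/N^2$.

*Step 3: the mean weights.* Put $\mathcal T_ig=N\int w_igf$. Cauchy–Schwarz gives $(\mathcal T_ig)^2\le N^2\varpi_i\int w_ig^2f$. Hence, by (17),
$$\mathbb E\|\mathcal Tg\|_N^2\le C\textstyle\int g^2f. \tag{18}$$

Let $\hat f$ be the kernel density estimate with kernel $k_b(z)=e^{-|z|/b}/(2b)$. For every density, $\int|\hat f-f|\to_P0$ when $b\to0$ and $Nb\to\infty$ (Devroye, 1983). Since $Nw_i(u)\hat f(u)=k_b(U_i-u)$, any bounded Lipschitz $g$ satisfies
$$N^{-1}\sum_i|\mathcal T_ig-g(U_i)|\le\|g\|_\infty\int|\hat f-f|+Cb\to_P0 .$$
The empirical third moment of these differences is $O_P(1)$ by (17). So $\|\mathcal Tg-g(U)\|_N\to_P0$. By (18) and density, this holds for every $g\in L_2(\mu)$.

*Step 4: the recipients.* Given the donors, $W_i[a]$ has mean $\{1+o_P(1)\}\mathcal T_i\bar a$, with a factor that depends only on the two group sizes. The average over $i$ of its conditional variance is at most
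$$C\|a\|^2_\infty\int\sum_iw_i(u)^2\,d\nu\le C\|a\|_\infty^2\int\min\Big\{1,\frac1{2Nb\hat f(u)}\Big\}d\nu .$$
This tends to zero in probability, because $\hat f\to f$ in $L_1$ and $\nu\ll\mu$. Since $\bar a\in L_2(\mu)$, Step 3 gives (a).

For (b), $\int\bar a_n^2\,d\mu\le C\,\mathbb E_0[(1-A)\omega(U)a_n]\to_P0$, because $\omega\in L_1(\nu)$. Now apply (18). □

**Proof of Theorem 2.** *Bias.* Put
$$\mathcal R=\frac1{n_*}\sum_iA_i\{\hat D_i(Y_i)-\langle\hat D_i,G_{U_i}\rangle\},$$
$$\epsilon_{ij}=\langle\hat B_j,G_{U_i}-G_{U_j}\rangle-\hat s_j\{\chi(\hat U_i-\hat U_j)+\delta^\top(V_i-V_j)\}.$$
Rearranging (5) gives the exact identity
$$\hat\psi=P_*[AY]+\frac1{n_*}\sum_j\langle\hat B_j,G_{U_j}\rangle+\mathcal R+\hat c^\top(\hat\theta-\theta)+\frac1{n_*}\sum_{i,j}w_{ij}\epsilon_{ij}.$$
By Lemmas 1 and 2, the second term is $P_*[(1-A)m]+o_P(n^{-1/2})$.

Let $\epsilon_j=\|\hat H_{\tilde U_j}-\dot G_{U_j}\|_\infty$. If $|\hat U_i-\hat U_j|\le\tau$, the braces in $\epsilon_{ij}$ equal $U_i-U_j$, and (10) gives $|\epsilon_{ij}|\le C\tau(\tau^\kappa+\epsilon_j)$. Otherwise $|U_i-U_j|\ge\tau/2$ and $|\epsilon_{ij}|\le C|U_i-U_j|+C\tau\epsilon_j$.

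A donor with $|U_i-U_j|\ge\max\{\tau/2,2r_1(U_j)\}$ has $w_i(U_j)\le e^{-\tau/(4b)}=n^{-2}$. By (15),
$$\sum_iw_{ij}|\epsilon_{ij}|\le C\{\tau^{1+\kappa}+\tau\epsilon_j+r_1(U_j)+n^{-1}\}.$$
By Lemma 2, the average of this bound is $o_P(n^{-1/2})$. Therefore
$$\hat\psi=P_*[AY+(1-A)m]+\mathcal R+\hat c^\top(\hat\theta-\theta)+o_P(n^{-1/2}). \tag{19}$$

*Noise.* We claim that, in each half,
$$N^{-1}\sum_i\int\{\hat D_i(y)-\bar D(y,U_i)\}^2dG_{U_i}(y)\to_P0. \tag{20}$$
By Lemmas 1, 2 and 4 and by (15), replacing $\hat D_i(y)$ by $W_i[D(y,\cdot)]$ causes an error whose supremum over $y$ is $o_P(1)$ in $\|\cdot\|_N$. Put $f_i(y)=W_i[D(y,\cdot)]-\bar D(y,U_i)$. Then $\|f_i\|_v\le C\{W_i[1]+\omega(U_i)\}$, which has mean square $O_P(1)$.

The family $\{G_u:u\in\mathcal U\}$ is compact in the uniform norm. Given $\epsilon>0$, we can therefore cut $[0,1]$ into finitely many points and open intervals, each interval having mass at most $\epsilon$ under every $G_u$. Choose one point $y_l$ from each piece. Then
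$$\int f_i^2\,dG_{U_i}\le2\sum_lf_i(y_l)^2+2\epsilon\|f_i\|_v^2 .$$
Lemma 4(a) handles the finite sum, and letting $\epsilon\downarrow0$ proves (20).

Given everything except the outcomes in one half, that half's terms of $\mathcal R-P_*[A\bar D]$ are independent and centered. By (20), $\mathcal R=P_*[A\bar D]+o_P(n^{-1/2})$.

*Index term.* Lemmas 1 and 2 and (15) let us replace $\hat s_j$ by $\dot m(X_j)$ and $w_{ij}$ by $w_i(U_j)$ in $\hat c$, with error $o_P(1)$. By Lemma 4(a),
$$n_*^{-1}\sum_iA_iW_i[\dot m]V_i\to_P\mathbb E[(1-A)\dot m\,(V-V^\perp)].$$
Thus $\hat c\to_Pc$. Lemma 3 gives $\hat\theta-\theta=O_P(n^{-1/2})$, and (19) becomes
$$\hat\psi-\psi=P_*(\phi^\circ+c^\top\xi_n)+o_P(n^{-1/2}). \tag{21}$$

*Limit.* Let $\varphi_n$ be the difference between the two arms of $\phi^\circ+c^\top\xi_n$, and put $\sigma_n^2=\mathbb E_0\varphi_n^2$. By Lemma 3(a)–(c),
$$\sigma_n^2=\mathbb E(\phi_1^\circ-\phi_0^\circ)^2+\textstyle\sum_t\mathbb E_0(c_t^\top\xi_{t,n})^2+o_P(1)\le\sigma_*^2+o_P(1).$$
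In particular, $\sigma_n$ is bounded away from zero in probability.

Given $\mathcal S_1\cup\mathcal S_2$, the values of $\varphi_n$ are independent and identically distributed. Each is a fixed square integrable function plus a term bounded by $O_P(\log n)$. Lindeberg's theorem gives $\sqrt n(\hat\Psi-\Psi)/\sigma_n\rightsquigarrow\mathcal N(0,1)$.

By (20), Lemma 2 and the polynomial bounds in the proof of Lemma 3, $P_*(\hat\varphi-\varphi_n)^2\to_P0$. Also $P_*\varphi_n^2-\sigma_n^2\to_P0$. Indeed, the law of large numbers applies to the part without $\xi_n$, and the other parts have conditional variance $O_P\{(\log n)^4/n\}$. Hence $\hat\sigma^2-\sigma_n^2\to_P0$.

With finite information, Lemma 3(d) replaces $\xi_n$ by $\mathcal I^{-1}S$. Since $n_*/n\to1$, we may also replace $P_*$ by $P_n$. □

## APPENDIX D: PROOFS OF THEOREMS 4 AND 5

**Proof of Theorem 4.** Fix a half. Write $\|a\|_k^2=P_ka^2$ and $[a]=\|a\|_k+n^{-1/2}\|a\|_{\mathcal H}$. We first show
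$$\sup_{a\in\mathcal H\setminus\{0\}}|P_k[\Omega r^*a]|/[a]\to_P0. \tag{22}$$
The unit ball of $\mathcal H$ is uniformly bounded and has entropy $O(1/\epsilon)$ in the uniform norm. The mean-zero class $\{\Omega r^*a:\|a\|_{\mathcal H}=1\}$ is therefore Donsker (van der Vaart, 1998, Theorem 19.5 and Example 19.10). Empirical and population norms also agree uniformly on that ball, up to $o_P(1)$.

Take $\|a\|_{\mathcal H}=1$. Where $\|a\|_k\ge\epsilon$, the ratio in (22) is $O_P(n^{-1/2})/\epsilon$. Elsewhere it is at most $\sqrt n|P_k[\Omega r^*a]|$, which asymptotic equicontinuity makes arbitrarily small as $\epsilon\downarrow0$. This proves (22).

The normal equations are
$$P_k[\hat\Omega\hat ra]=n^{-1}(\hat a,a)_{\mathcal H}\quad\text{for all }a\in\mathcal H. \tag{23}$$
Choose $a_\epsilon\in\mathcal H$ within $\epsilon$ of $\Delta-r^*$ in $L_2(P)$. Taking $a=\hat a-a_\epsilon$ in (23) gives
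$$P_k[\hat\Omega a^2]+n^{-1}\|a\|^2_{\mathcal H}=P_k[\hat\Omega(\hat\Delta-a_\epsilon)a]-n^{-1}(a_\epsilon,a)_{\mathcal H}.$$
By Lemmas 1 and 2 and Condition 4, $\|\hat\Omega(\hat\Delta-a_\epsilon)-\Omega r^*\|_k\le\epsilon+o_P(1)$. Also $\sup1/\hat\Omega=O_P(1)$. With (22), we get $[a]\le O_P(1)\{\epsilon+o_P(1)\}$, where the first factor does not depend on $\epsilon$. Hence
$$\|\hat r-r^*\|_k\to_P0,\qquad\|\hat a\|_{\mathcal H}=o_P(\sqrt n).$$

The function $\hat r$ does not use the treatments in this half. Conditioning on its covariates and on the other folds gives
$$P_k[(T-\pi_1)\hat r]=P_k[(T-\pi_1)r^*]+o_P(n^{-1/2}).$$
Next, $\pi_1-\hat\pi_1=\hat\Omega(g-\hat g)+O\{(g-\hat g)^2\}$. By (23),
$$|P_k[(\pi_1-\hat\pi_1)\hat r]|\le n^{-1}\|\hat a\|_{\mathcal H}\|g-\hat g\|_{\mathcal H}+C\|(g-\hat g)^2\|_k\|\hat r\|_k=o_P(n^{-1/2}). \tag{24}$$
With Theorem 2, this proves the expansion. The same convergence of $\hat r$ makes the variance estimate consistent.

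For efficiency, put $\varphi^*=\phi_1^*-\phi_0^*$ and note that
$$\mathbb E[\varphi^*\mid X,T]=\mathbb E[\varphi^*\mid X]+(T-\pi_1)\Delta .$$
In the joint model, the scores $k$ of Appendix A are restricted to $k_0(X)+(T-\pi_1)a(X)$ with $a\in\mathcal H$. The function $(T-\pi_1)r^*$ is orthogonal to every score. Subtracting it from $\varphi^*$ leaves a function in the closure of the scores. The result is therefore the efficient influence function, and Pythagoras gives its variance. □

**Proof of Theorem 5.** Theorems 2 and 4 give finite-dimensional convergence. For tightness we use the following chaining bound. If a process has sub-Gaussian increments in $d$, its expected modulus of continuity at scale $\epsilon$ is at most $C\int_0^\epsilon\sqrt{\log N(z/2,\Gamma,d)}\,dz$ (van der Vaart and Wellner, 1996, Corollary 2.2.8).

The remainder in (19) is uniform in $\gamma$, because its bounds involve only $L$ and estimators that do not depend on the tilt. The other three terms are treated as follows.

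- We have $|m_\gamma-m_{\gamma'}|\le d(\gamma,\gamma')$. By Hoeffding's inequality, the empirical process of $(1-A)m_\gamma$ is sub-Gaussian in $d$.
- We have $|\hat D_{i,\gamma}-\hat D_{i,\gamma'}|\le CW_i[1]\,d(\gamma,\gamma')$ and $\|W[1]\|_N=O_P(1)$. Each half's part of $\sqrt n\mathcal R_\gamma$ is thus conditionally sub-Gaussian in $O_P(1)d$.
- Replacing $\hat H$ by $\dot G_U$ changes $\hat c_\gamma$ by $o_P(1)$ uniformly. By (4), the resulting function is Lipschitz in $d$ with constant $CP_*[(1-A)\iota(U)^{1/2}]$. This is $O_P(1)$, since $\int\iota^{1/2}d\nu\le\|\omega\|_{L_2(\mu)}(\int\iota\,d\mu)^{1/2}$.

With (6), all three are asymptotically equicontinuous, and weak convergence follows.

For $\hat\Psi^{\rm add}$, the map $\hat\Delta\mapsto(\hat r,\hat a)$ is linear. Comparing the criterion at $\hat a$ and at zero, for the difference of two inputs, gives
$$\|\hat r_\gamma-\hat r_{\gamma'}\|_k+n^{-1/2}\|\hat a_\gamma-\hat a_{\gamma'}\|_{\mathcal H}\le O_P(1)\,d(\gamma,\gamma'),$$
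with $d$ summed over the arms. Hence (24) holds uniformly, and $\sqrt nP_k[(T-\pi_1)\hat r_\gamma]$ is conditionally sub-Gaussian in $O_P(1)d$.

Given the data, the multiplier process is Gaussian. Its covariances converge in probability, because the estimated influence functions converge in empirical $L_2$. The increment bounds above make it asymptotically equicontinuous. Its conditional law thus converges in probability to the same limit.

The supremum norm of a nonzero tight centered Gaussian process has a continuous distribution function (Davydov et al., 1998, Theorem 11.1). The coverage statement follows. □
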